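# Controlling the scaling exponents and the relaxation time of the Kardar–Parisi–Zhang equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional Kardar–Parisi–Zhang (KPZ) equation on a ring of length $L$, under linear, translation-invariant feedback controls that leave its steady state unchanged. The surface starts from the steady state, and roughness is measured conditionally on the initial surface. We first prove that an explicit family of controls, independent of $L$ and of arbitrarily small amplitude, produces every growth exponent $1/4\le\beta<1/3$. The upper and lower bounds match up to arbitrarily small powers. We then allow large gains that depend on $L$. The attainable growth exponents are then exactly $1/4\le\beta\le3/8$, and the shortest attainable $L^2$ relaxation time is of order $L^{4/3}$, compared with the KPZ scaling value $L^{3/2}$.

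## 1. Introduction

An interface driven by noise typically roughens in a scale-invariant way. Its width grows like $t^\beta$ and saturates after a time of order $L^z$, where $L$ is the size of the system [3]. These exponents are insensitive to most details of the dynamics and define universality classes. In one dimension the linear Edwards–Wilkinson equation has $\beta=1/4$ and $z=2$, whereas the KPZ equation has $\beta=1/3$ and $z=3/2$ [2, 4]. Both have the same Brownian steady state.

Gomes, Kalliadasis, Papageorgiou, Pavliotis and Pradas [1] proposed linear feedback as a means of prescribing the saturated roughness of the stochastic Kuramoto–Sivashinsky (sKS) equation. They closed with two questions about the sKS and KPZ equations. Can feedback control the scaling exponents themselves? Can it accelerate convergence to the steady state while preserving that state?

Here we answer both questions for the KPZ equation, within the class of periodic controls that act on each Fourier mode separately and preserve the steady state. Throughout, the initial surface is stationary, and roughness means the fluctuation about the average evolution of that surface.

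Theorem 1 concerns gains that follow a power law in the wavenumber. However small their amplitude, they replace $z=3/2$ by an explicit exponent, which ranges over all of $(3/2,2]$ as the power varies. Theorem 2 concerns arbitrary gains, which may depend on $L$. The attainable exponents are exactly $4/3\le z\le2$, with $\beta=1/(2z)$, and each is attained together with a relaxation time of order $L^z$ for all square-integrable observables. Both effects are nonlinear: the same controls change neither the roughness nor the relaxation time of the linear equation.

Earlier work on the control of exponents is, to our knowledge, numerical or perturbative. Block, Schmittmann and Schöll [5] adjusted effective growth exponents by time-delayed feedback. Priyanka, Täuber and Pleimling [6, 7] studied the scaling regimes that accompany control of the saturated KPZ roughness. Acceleration by measure-preserving drifts is well understood for finite-dimensional diffusions [8, 9].

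Our formula for $z$ comes from mode-coupling theory [10], which also predicts discrete families of exponents, including the golden mean, for systems with several conservation laws [11, 12]. Its rigorous counterpart is the resolvent method of Landim, Quastel, Salmhofer and Yau [13]. That method gave non-matching power bounds in one dimension [13] and sharp logarithmic corrections in two [14, 15]. We obtain matching powers in one dimension because the control separates each mode in scale from the modes that damp it. The proof also borrows normal forms and modulation weights from dispersive equations [18, 19]. Theorem 2 uses a long-wave/short-wave resonance [20] and the hypocoercivity method of Dolbeault, Mouhot and Schmeiser [21].

Section 2 defines the equation and its roughness. Section 3 states the results and relates roughness to the generator. Power-law controls are treated in Section 4 and resonant controls in Section 5. Section 6 concludes.

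## 2. The controlled KPZ equation

On a ring of length $L\ge2\pi$, with wavenumbers $k\in(2\pi/L)\mathbb Z$, consider

$$h_t=h_{xx}+\tfrac12h_x^2+\sigma\eta+\sum_{0<|k|\le1}i\omega(k)\,\hat h_k(t)\,\frac{e^{ikx}}{\sqrt L}.\tag{1}$$

Here $\eta$ is space-time white noise, $\sigma>0$ is fixed, and $\hat h_k=L^{-1/2}\int he^{-ikx}dx$. The gain $\omega$ is real and odd, and we set $\omega(k)=0$ for $|k|>1$. We call such gains *admissible*.

Put $u=\sqrt2\,h_x/\sigma$ and $\chi=\sigma/(2\sqrt2)$. Truncation to $\Lambda=\{k:0<|k|\le N\}$, with $N\ge1$, gives

$$d\hat u_k=\Big[(-k^2+i\omega(k))\hat u_k+\frac{i\chi k}{\sqrt L}\sum_{r+r'=k}\hat u_r\hat u_{r'}\Big]dt+\sqrt2\,|k|\,dW_k .\tag{2}$$

The $W_k$ are standard complex Brownian motions, independent except that $W_{-k}=\overline{W_k}$.

A *triad* is a triple in $\Lambda$ with zero sum. The part of the quadratic drift belonging to a triad and its negative is divergence free and conserves $\sum|\hat u_k|^2$. The same is true of the control. Hence (2) does not explode, and it preserves the white noise measure $\pi$, under which the $\hat u_k$ are standard complex Gaussians. A real part added to $i\omega(k)$ would change $\mathbb E|\hat u_k|^2$. So admissible gains are the only mode-by-mode linear feedbacks on $0<|k|\le1$ that preserve $\pi$.

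### 2.1. The generator

Let $P_t$ be the semigroup of (2). We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$, antilinear in the first argument. We abbreviate $L^{-1}\sum_{r\in\Lambda}$ as $\int_\Lambda dr$. Since $0\notin\Lambda$, every nonincreasing $\phi\ge0$ satisfies

$$\int_\Lambda\phi(|r|)\,dr\le\int_0^\infty\phi(s)\,ds .\tag{3}$$

Lattice sums will be bounded by applying (3) to a nonincreasing majorant.

A *kernel* of degree $n$ and momentum $k$ is a function $f$ on $\{\mathbf p\in\Lambda^n:\sum p_i=k\}$. We use the same letter for the Wick polynomial

$$L^{-(n-1)/2}\sum_{\mathbf p}f(\mathbf p):\!\hat u_{p_1}\cdots\hat u_{p_n}\!:$$

and put $\|f\|_2^2=L^{-(n-1)}\sum|f(\mathbf p)|^2$. Then $\|f\|^2\le n!\,\|f\|_2^2$, with equality for symmetric kernels.

By the Wick product formula (compare [16, Lemmas 2.4 and 2.7]), the generator is $-S+i\Omega+A$. The operators $S$ and $\Omega$ multiply a kernel by $\sum p_i^2$ and $\sum\omega(p_i)$, and

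$$A=A_++A_-,\qquad A_+=i\chi\sum_iB_i,\qquad A_-=2i\chi\sum_{i<j}M_{ij}=-A_+^*.$$

The operator $B_i$ splits the $i$th variable, and $M_{ij}$ merges the $i$th and $j$th. For example,

$$B_1f(r,r',\dots)=(r+r')f(r+r',\dots),\qquad M_{12}g(p,\dots)=p\int_\Lambda g(r,p-r,\dots)\,dr .$$

Kernels vanish outside $\Lambda^n$. All these operators preserve momentum. We write $\mathcal N$ for multiplication by the degree.

For $F\in L^2(\pi)$, a polynomial $g$, $\lambda>0$ and $\tau\in\mathbb R$, we have

$$\frac d{dt}\langle g,P_tF\rangle=-\langle(S+i\Omega+A)g,P_tF\rangle,\tag{4}$$

$$\|P_tF\|^2+2\int_0^t\|S^{1/2}P_sF\|^2ds\le\|F\|^2,\tag{5}$$

$$\|(\lambda+S)^{1/2}\varphi\|^2\le\operatorname{Re}\langle F,\varphi\rangle,\qquad\text{where }\varphi=\int_0^\infty e^{-(\lambda+i\tau)s}P_sF\,ds.\tag{6}$$

To justify these, multiply the control and the quadratic drift by a smooth cutoff in $\sum|\hat u_k|^2$. The result is an Ornstein–Uhlenbeck process with an added bounded, smooth, $\pi$-preserving drift, for which the three relations are classical identities. As the cutoff is removed, the semigroups converge strongly because (2) does not explode. The inequalities follow by lower semicontinuity.

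Splitting a variable $p$ into $(r,p-r)$ changes the symbol $S$ to one that is at least $(S+r^2)/3$. Since $\int_\Lambda(S+r^2)^{-1}dr\le CS^{-1/2}$, a symmetric kernel of degree $n$ satisfies

$$\|S^{-1/2}A_+f\|\le Cn\|S^{1/4}f\|.\tag{7}$$

We remove the truncation following Gubinelli and Perkowski [16], who treat $\omega=0$.

**Lemma 1.** *Fix $L$, $T$ and a polynomial $F$. For all large $N\le N'$,*
$$\sup_{t\le T}\|P_t^NF-P_t^{N'}F\|^2\le C/N,$$
*where $C$ does not depend on $\omega$.*

*Proof.* By (4), the homogeneous components of $\psi=P^N_tF$ satisfy
$$\dot\psi_n=(i\Omega-S)\psi_n+A_+\psi_{n-1}+A_-\psi_{n+1}.$$
Let $\gamma_n=\min(n,n_0)^2$. We estimate $\sum\gamma_n\|\psi_n\|^2$ using (5) for $n_0^2\|\psi\|^2$ and these equations for the finitely many remaining terms. By (7) and interpolation, the contribution of $A$ is
$$2\sum(\gamma_{n+1}-\gamma_n)\operatorname{Re}\langle A_+\psi_n,\psi_{n+1}\rangle\le\sum\gamma_n\big(\|S^{1/2}\psi_n\|^2+C\|\psi_n\|^2\big).$$
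Gronwall's inequality and the limit $n_0\to\infty$ give $\int_0^T\|\mathcal NS^{1/2}\psi\|^2dt\le C$.

Every triad in $A^{N'}-A^N$ has a member larger than $N$ in modulus. The proof of (7) and duality therefore give
$$\|S^{-1/2}(A^{N'}-A^N)\psi\|\le CN^{-1/2}\|\mathcal NS^{1/2}\psi\|.$$
Now sum the energy identities for the components of $P_t^{N'}F-P_t^NF$ up to degree $n$. The flux to degree $n+1$ tends to zero in $L^1(0,T)$, by (7) and the weighted bound. The source term is handled by the last display and Young's inequality. ∎

The truncated semigroups thus converge strongly to a Markov semigroup that preserves $\pi$ and satisfies (5). This limit defines the slope dynamics of (1). Bounds on $\|P_tF\|$ that are uniform in $N$ hold for it.

### 2.2. Surface roughening

Start from $\pi$, and let $\tilde h$ be $h$ minus its spatial mean. We define the roughness by

$$w(t)^2=\frac1L\int_0^L\mathbb E\operatorname{Var}\big(\tilde h(x,t)\mid\tilde h(\cdot,0)\big)dx=\frac{\sigma^2}{2L}\sum_{k\ne0}\frac{D_k(t)}{k^2},\tag{8}$$

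where $D_k(t)=1-\|P_t\hat u_k\|^2$. Thus $2w^2$ is the mean square distance between two surfaces grown from the same initial profile with independent noises. For the linear equation, $w$ equals the usual roughness of an initially flat surface.

Each $D_k$ increases from $0$ to $1$, so $w^2$ increases to $\sigma^2L/24$ for every admissible gain. By (3), for $1<y\le2$ and $s\ge1$,

$$D_k(t)\le C|k|^ys\ \text{ for all }|k|\le1\quad\Longrightarrow\quad w(t)^2\le C'\min(s^{1/y},L).\tag{9}$$

The *relaxation time* $t_{\rm rel}$ is the infimum of the times $t$ such that $\|P_tF\|\le e^{-1}\|F\|$ for every $F\in L^2(\pi)$ with zero mean. By duality, it also governs the $L^2(\pi)$ convergence of probability densities to the steady state.

## 3. Linear feedback control methodology

Our first controls depend on a power $0\le\alpha<3/2$ and an amplitude $\kappa\neq0$. For $0<|k|\le1$, set

$$\omega(k)=\kappa\operatorname{sgn}(k)|k|^\alpha\quad(\alpha\ne1),\qquad\omega(k)=\kappa k\log|k|\quad(\alpha=1).\tag{10}$$

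The logarithm is used because a gain linear in $k$ only translates the long waves. Define

$$z(\alpha)=\begin{cases}\tfrac12\big(2-\alpha+\sqrt{4+\alpha^2}\big),&0\le\alpha\le1,\\[2pt]\tfrac12\big(\alpha+\sqrt{\alpha^2-8\alpha+12}\big),&1\le\alpha<3/2.\end{cases}\tag{11}$$

This function decreases continuously from $2$ towards $3/2$. At $\alpha=1$ it equals the golden mean.

**Theorem 1.** *Let $\omega$ be given by (10), let $z=z(\alpha)$, and put $\ell=\min(t^{1/z},L)$. For every $\varepsilon>0$ there is $\ell_0=\ell_0(\varepsilon,\alpha,\kappa,\sigma)$ such that*

$$\ell^{1-\varepsilon}\le w(t)^2\le\ell^{1+\varepsilon}\qquad\text{whenever }\ell\ge\ell_0.\tag{12}$$

*This holds for (1) and for every truncation (2).*

**Theorem 2.** *Consider (1) with $L$ sufficiently large.*

*(i) There are $c,C>0$, depending only on $\sigma$, such that every admissible gain satisfies*
$$cL^{4/3}\le t_{\rm rel}\le(L/2\pi)^2,\qquad w(t)^2\le Ct^{3/4}\quad(t\ge1).$$
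*In particular, a family of admissible gains can satisfy (12) for every $\varepsilon$ only if $4/3\le z\le2$.*

*(ii) For every $z\in[4/3,2]$ there is an admissible gain, depending on $L$, such that, with $\ell=\min(t^{1/z},L)$,*
$$cL^z\le t_{\rm rel}\le CL^z,\qquad c\,\ell\le w(t)^2\le C\ell\quad\text{whenever }\ell\ge\ell_0.$$
*Here $c$, $C$, $\ell_0$ and the lower threshold for $L$ depend only on $z$ and $\sigma$.*

**Remark.** Take a truncation of the sKS equation with KPZ nonlinearity, and let periodic controls on all retained modes move the linear eigenvalues to $-k^2+i\omega(k)$. The result is exactly (2), so Theorem 1 applies to it. We make no claim about the untruncated sKS equation.

### 3.1. From the generator to the roughness

Fix $k\in\Lambda$ and write
$$e=\hat u_k,\qquad\Delta=\Omega-\omega(k),\qquad\mathcal A=i\Delta+A,\qquad\Gamma_k(t)=e^{-i\omega(k)t}\langle e,P_te\rangle .$$
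The operator $\mathcal A$ is antisymmetric. For $0\le\mu\le\lambda$ and a polynomial $f$ of momentum $k$, define

$$[f]=\inf_g\Big\{\|(S+\mu)^{-1/2}(f-\mathcal Ag)\|+\|(S+\lambda)^{1/2}g\|\Big\}.$$

The infimum runs over polynomials $g$ of momentum $k$ whose components have degree at least two. This is a variant of the usual variational norm for nonreversible processes [13, 17]. It is a seminorm, and

$$[f]\le\|(S+\mu)^{-1/2}f\|,\qquad[\mathcal Ag]\le\|(S+\lambda)^{1/2}g\|.\tag{13}$$

**Lemma 2.** *(a) If $\mu=\lambda=1/t$, then*
$$D_k(t)\le2\big(1-\operatorname{Re}\Gamma_k(t)\big)\le Ct\big(k^2+[A_+e]^2\big).$$
*(b) If $\mu=0$ and $\lambda>0$, then*
$$\Big|\int_0^t\Gamma_k(s)\,ds\Big|\le[e]\Big(\sqrt{tD_k(t)}+\lambda^{-1/2}\Big).$$

*Proof.* (a) The first inequality follows from $|\Gamma_k|\le\|P_te\|$. Let $f=A_+e$, and apply Itô's formula to $e^{-i\omega(k)s}\hat u_k(s)$. This gives
$$2(1-\operatorname{Re}\Gamma_k(t))\le C\Big(k^2t+k^4t^2+\mathbb E\Big|\int_0^te^{-i\omega(k)s}f(\hat u(s))\,ds\Big|^2\Big).$$
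The left side is at most $4$, so the term $k^4t^2$ can be dropped after enlarging $C$.

Let $\nu$ be the spectral measure of the stationary integrand. Take $\varphi$ as in (6), with $F=f$ and $\tau=\omega(k)$. The expectation is at most
$$\int\min(t^2,4\xi^{-2})\,d\nu\le5t\int\frac{\lambda\,d\nu}{\lambda^2+\xi^2}=5tQ,\qquad Q=\operatorname{Re}\langle f,\varphi\rangle .$$
By (4), $\langle(\lambda+S+\mathcal A)g,\varphi\rangle=\langle g,f\rangle$. Since $\operatorname{Re}\langle g,\mathcal Ag\rangle=0$,
$$Q=\operatorname{Re}\big(\langle f-\mathcal Ag,\varphi\rangle-\langle(\lambda+S)g,\varphi\rangle+\langle g,f-\mathcal Ag\rangle\big).$$
Let $X$ and $Y$ be the two norms in the definition of $[f]$. Then (6) gives $Q\le(X+Y)\sqrt Q+XY$, and hence $Q\le2[f]^2$.

(b) Let $\psi(s)=e^{-i\omega(k)s}P_se$. By (4) and $\langle g,e\rangle=0$,
$$\int_0^t\Gamma_k\,ds=\int_0^t\langle e-\mathcal Ag-Sg,\psi\rangle\,ds-\langle g,\psi(t)\rangle .$$
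Apply the Cauchy–Schwarz inequality, using $\int_0^t\|S^{1/2}\psi\|^2ds\le D_k(t)$ from (5). ∎

Relations (4)–(6) and Lemma 2 remain valid, with the same proofs, if some triads and their negatives are deleted from (2).

*Proof of Theorem 2(i).* For $\mu=\lambda=1/t$, (13) gives
$$[A_+e]^2\le Ck^2\int_\Lambda\frac{dr}{\lambda+r^2}\le Ck^2t^{1/2}.$$
This is the first resolvent bound of [13]. Thus $D_k(t)\le Ck^2t^{3/2}$ for $t\ge1$, and (9) gives $w^2\le Ct^{3/4}$. Taking $k=2\pi/L$ gives $t_{\rm rel}\ge cL^{4/3}$.

On functions with zero mean, $S\ge(2\pi/L)^2$. So (5) gives the upper bound on $t_{\rm rel}$, and also $w(L^2)^2\ge cL$. These two bounds on $w$ force $4/3\le z\le2$ in (12). ∎

## 4. Power-law controls

### 4.1. Derivation of the exponent

We first explain (11) heuristically. Suppose that a mode of wavenumber $K$ is damped at rate $K^z$. It couples, with strength $K$, to pairs of modes of size $R\gg K$. The control detunes this interaction by about $K^{\alpha-\theta}R^\theta$, where $\theta=\max(\alpha-1,0)$. The pairs that matter are those whose damping equals their detuning. Their size $R_*$ should therefore satisfy

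$$K^{\alpha-\theta}R_*^\theta\asymp R_*^z,\qquad K^2R_*^{1-z}\asymp K^z.\tag{14}$$

For the proof, we define
$$\rho=\frac{2-z}{z-1}\in[0,1),\qquad R_*=K^\rho/8 .$$
Then (14) holds, because (11) solves $(\alpha-\theta)(z-1)=(2-z)(z-\theta)$. We also need, for $K\le1$,

$$\alpha+2z\le\tfrac92,\qquad\alpha+z<3,\qquad KR_*^{2-z}\le CR_*^z.\tag{15}$$

For $\alpha\le1$, the first inequality follows from $\alpha+2z\le2+\sqrt5$. For $\alpha\ge1$, it is equivalent to $(\alpha-\frac32)(\alpha-\frac{11}6)\ge0$. The second follows from the first and $z>3/2$. The third holds because $\rho(2z-2)=2(2-z)<1$.

**Lemma 3.** *Let $p=r+r'$, with $0<|p|,|r|,|r'|\le1$. Put $m=\min(|r|,|r'|)$ and $\Phi=\omega(r)+\omega(r')-\omega(p)$. There is $c_0>0$ such that*
$$|\Phi|\ge c_0|p|^{\alpha-1}m\quad(m\le|p|),\qquad|\Phi|\ge c_0|p|^{\alpha-\theta}m^\theta\quad(m\ge|p|).$$

*Proof.* If $\alpha=0$, then $|\Phi|=|\kappa|$. Otherwise write the three moduli as $x\le y$ and $x+y$. Then
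$$|\Phi|=\Big|\int_0^x\!\!\int_0^y\omega''(s+s')\,ds'\,ds\Big|,$$
and $\omega''(s)$ is a nonzero multiple of $s^{\alpha-2}$. The full rectangle gives $|\Phi|\ge cxy^{\alpha-1}$, and the square $[0,x]^2$ gives $|\Phi|\ge cx^\alpha$. If $m\le|p|$, then $x=m$ and $y\asymp|p|$. If $m\ge|p|$, then $x=|p|$ and $y=m$. ∎

### 4.2. Proof of the mode-coupling estimates

In this subsection we assume

$$0<|k|\le1,\qquad0\le\mu\le\lambda\le\mu+|k|^{3-z}.\tag{16}$$

Constants in $\lesssim$ may depend on $\alpha,\kappa,\sigma$, the degree $n$ and the exponents below. They do not depend on $L,N,k,\lambda,\mu$.

Write $|\mathbf p|=\max|p_i|$ and $|\mathbf p|_*=\min(|\mathbf p|,1)$. Consider the following statements, each for kernels of momentum $k$ and of every degree:

$$[f]\lesssim\big\||\mathbf p|_*^{-a/2}(|\mathbf p|^z+\mu)^{-1/2}f\big\|_2,\tag{$E_a$}$$

$$[A_+f]\lesssim\big\||\mathbf p|_*^{-b/2}(|\mathbf p|^z+|\Delta|)^{1/2}f\big\|_2.\tag{$U_b$}$$

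They bound the effective damping from below and above, with losses $a,b\ge0$. The weights are symmetric, so it suffices to prove them for symmetric kernels. By (13) and (7), $(E_{2-z})$ and $(U_{z-1})$ hold.

**Proposition 4.** *$(E_\varepsilon)$ and $(U_\varepsilon)$ hold for every $\varepsilon>0$.*

The idea is that the loss at scale $K$ is inherited from the larger scale $K^\rho$, so its exponent contracts. For the next two lemmas, assume $(E_a)$ and $(U_b)$, with $0\le a\le2-z$ and $0\le b\le z-1$.

It suffices to treat $f$ supported in a shell $K\le|\mathbf p|<2K$, with $K$ so small that $R_*\ge8K$. Larger $|\mathbf p|$ is covered by $(E_{2-z})$ and $(U_{z-1})$. Dyadic shells are summed by the Cauchy–Schwarz inequality, at the cost of an arbitrarily small increase in the exponent. The same increase absorbs powers of $\log(1/K)$, which we hide in the symbol $\lessapprox$.

Since $|k|\le2nK$, (16) gives

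$$\lambda\lesssim\mu+K^{3-z}.\tag{17}$$

We will also use the following bound. Suppose that $g$ is supported where $|\mathbf p|\lesssim R\le1$, and that its $i$th or $j$th variable is at most $2K$ in modulus there. Then

$$[M_{ij}g]^2\lesssim KR^{2-z-a}\|g\|_2^2.\tag{18}$$

Indeed, $M_{ij}g$ is the merged wavenumber $p$ times a kernel whose squared norm is $\lesssim K\|g\|_2^2$, by Cauchy–Schwarz. Now apply $(E_a)$. Its weight satisfies $p^2|\mathbf p|^{-z-a}\lesssim R^{2-z-a}$ because $a\le2-z$.

**Lemma 5.** *$(E_{a'})$ holds for every $a'>\rho\max(a,b)$.*

*Proof.* If $\mu\ge K^z$, use (13). Assume $\mu<K^z$, and write $R=R_*$.

Replace $f$ by a kernel $\tilde f$ with the same symmetrization, supported where $|p_1|=|\mathbf p|$, and with $|\tilde f|\le n|f|$. Let $Z=\int_\Lambda\mathbf 1_{[R,2R]}\,dr$. The lattice spacing is less than $2K\le R/4$, so $Z\asymp R$. Define
$$g(r,r',p_2,\dots,p_n)=\frac{\mathbf 1_{[R,2R]}(r)\,\tilde f(r+r',p_2,\dots,p_n)}{2i\chi Z\,(r+r')}.$$
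Then $2i\chi M_{12}g=\tilde f$ and $\|g\|_2^2\lesssim K^{-2}R^{-1}\|f\|_2^2$. As polynomials,
$$f=\mathcal Ag-i\Delta g-A_+g-2i\chi\sum_{(i,j)\ne(1,2)}M_{ij}g .$$

On the support of $g$ we have $|\mathbf p|\asymp R$. Oddness of $\omega$, the mean value theorem and (14) give $|\Delta|\lessapprox K^\alpha+KR^{\alpha-1}\lesssim R^z$. We bound the four terms by (13) with (17), by $(E_a)$, by $(U_b)$ and by (18), respectively:
$$[f]^2\lessapprox\big(R^2+K^{3-z}+R^{z-a}+R^{z-b}+KR^{2-z-a}\big)\|g\|_2^2.$$
By (15), $K^{3-z}\le KR^{2-z}\lesssim R^z$. With $d=\max(a,b)$, we conclude from (14) that
$$[f]^2\lessapprox K^{-2}R^{z-1-d}\|f\|_2^2\asymp K^{-z-\rho d}\|f\|_2^2 .\qquad∎$$

**Lemma 6.** *$(U_{b'})$ holds for every $b'>\max(a,\rho b)$.*

*Proof.* For symmetric $f$, the polynomial $A_+f$ is a constant multiple of
$$F(r,r',p_2,\dots,p_n)=pf(p,p_2,\dots,p_n),\qquad p=r+r'.$$
Let $m$ and $\Phi$ be as in Lemma 3, and put $R=K+m$. The largest wavenumber after the splitting is comparable to $R$. If $\Delta$ is the detuning before the splitting, then $\Delta+\Phi$ is the detuning after it.

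Set $m_0=K^{2z-2}$. For $K\le R'\lesssim R_*$, Lemma 3 and (14) give

$$p^2\int_{\Lambda,\ m_0<m\le\min(R',R_*)}\frac{dr}{|\Phi|}\lessapprox|p|^{3-\alpha}+|p|^{2-\alpha+\theta}R'^{\,1-\theta}\lesssim K^z\Big(\frac{R'}{R_*}\Big)^{1-\theta}.\tag{19}$$

Define the nonresonant set
$$\mathcal G=\{m_0<m\le R_*,\quad|\Phi|\ge2|\Delta|,\quad|\Phi|\ge R^z+\mu\}.$$

*Step 1: the complement of $\mathcal G$.* We claim that

$$p^2\int_\Lambda\frac{\mathbf 1_{\mathcal G^c}\,dr}{R^z+\mu}\lessapprox K^z+|\Delta|.\tag{20}$$

The region $m>R_*$ contributes $\lesssim K^2R_*^{1-z}\asymp K^z$. The region $m\le m_0$ contributes $\lesssim K^{2-z}m_0=K^z$.

Next consider the region where $m\le R_*$ and $|\Phi|<2|\Delta|$. If $2|\Delta|\ge c_0|p|^\alpha$, then by (15) the unrestricted integral is
$$\lesssim p^2K^{1-z}\lesssim|p|^{3-z}\le|p|^\alpha\lesssim|\Delta|.$$
Otherwise, Lemma 3 confines the region to $m\lesssim|\Delta||p|^{1-\alpha}$. It then contributes $\lesssim|\Delta||p|^{3-\alpha}K^{-z}\lesssim|\Delta|$.

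On the rest of $\mathcal G^c$ we have $m_0<m\le R_*$ and $|\Phi|<R^z+\mu$, so (19) applies. This proves (20). By $(E_a)$,
$$[\mathbf 1_{\mathcal G^c}F]^2\lessapprox K^{-a}\big\|(K^z+|\Delta|)^{1/2}f\big\|_2^2 .$$

*Step 2: the set $\mathcal G$.* Here $|\Delta+\Phi|\asymp|\Phi|$. With $g=\mathbf 1_{\mathcal G}F/(i(\Delta+\Phi))$,
$$\mathbf 1_{\mathcal G}F=\mathcal Ag-A_+g-2i\chi M_{12}g-2i\chi\sum_{(i,j)\ne(1,2)}M_{ij}g .$$
By (19), $|M_{12}g|\lessapprox K^z|f|$ pointwise. So $(E_a)$ gives $[M_{12}g]^2\lessapprox K^{z-a}\|f\|_2^2$.

For the other terms, divide $g$ into $O(\log(1/K))$ pieces $g_R$, according to the dyadic size of $R$. On $\mathcal G$, (17) gives $S+\lambda\lesssim|\Phi|+KR^{2-z}$. By (13), $(U_b)$ and (18),
$$[\mathcal Ag_R]^2+[A_+g_R]^2+\sum_{(i,j)\ne(1,2)}[M_{ij}g_R]^2\lesssim\big(R^{-b}H_1+K^{-a}KR^{2-z}H_2\big)\|f\|_2^2 .$$
Here $H_s$ is the supremum over $|p|\le2K$ of $p^2\int_\Lambda|\Phi|^{-s}dr$, taken over $m_0<m\le R_*$ with $K+m\asymp R$.

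By (15), $b\le z-1\le1-\theta$. Hence (19) gives
$$R^{-b}H_1\lessapprox K^zR_*^{-b}\asymp K^{z-\rho b}.$$

It remains to show that $KR^{2-z}H_2\lesssim K^z$. The region $m\le|p|$ occurs only when $R\asymp K$. By Lemma 3 and (15), its contribution is
$$\lesssim K^{3-z}K^{4-2\alpha}/m_0=K^{9-2\alpha-3z}\le K^z.$$
Since $\theta<1/2$ and $\alpha-\theta\le1$, the region $m>|p|$ contributes
$$\lesssim KR_*^{2-z}\,K^{2-2(\alpha-\theta)}R_*^{1-2\theta}\lesssim R_*^z\,K^2R_*^{1-2z}\asymp K^z.$$
Thus $[\mathbf 1_{\mathcal G}F]^2\lessapprox K^{z-\max(a,\rho b)}\|f\|_2^2$. Together with Step 1, this proves the lemma. ∎

*Proof of Proposition 4.* Let $a_*$ and $b_*$ be the infima of the nonnegative exponents for which $(E_a)$ and $(U_b)$ hold. Lemmas 5 and 6 give
$$a_*\le\rho\max(a_*,b_*),\qquad b_*\le\max(a_*,\rho b_*).$$
Hence $\max(a_*,b_*)\le\rho\max(a_*,b_*)$. Since $\rho<1$, both infima vanish. ∎

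### 4.3. Proof of Theorem 1

Apply Proposition 4 to $e$, for which $\Delta=0$. With $\mu=\lambda=1/t$, Lemma 2(a) gives

$$D_k(t)\le2(1-\operatorname{Re}\Gamma_k(t))\le C|k|^{z-\varepsilon}t\qquad(|k|\le1).\tag{21}$$

By (9), $w(t)^2\le C\min(t^{1/(z-\varepsilon)},L)$ for $t\ge1$.

For the lower bound, take $\mu=0$ and $\lambda=|k|^{3-z}$, which satisfy (16). Then $[e]^2\le C|k|^{-z-\varepsilon}$. Put $t_k=|k|^{-z+2\varepsilon}$. For small $|k|$, (21) gives $\operatorname{Re}\Gamma_k\ge1/2$ on $[0,t_k]$. So Lemma 2(b) yields
$$\tfrac12t_k\le C|k|^{-(z+\varepsilon)/2}\sqrt{t_kD_k(t_k)}+C|k|^{-(3+\varepsilon)/2}.$$
Choose $5\varepsilon<2z-3$. The last term is then at most $t_k/4$ for small $|k|$, and so $D_k(t_k)\ge c|k|^{3\varepsilon}$.

The interval $[2\pi/\ell,4\pi/\ell]$ contains at least $L/(2\ell)$ lattice points, and each has $t_k\le\ell^z\le t$. Since $D_k$ is nondecreasing, (8) gives $w(t)^2\ge c\ell^{1-3\varepsilon}$ for large $\ell$.

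All constants are independent of $N$, and $\varepsilon$ is arbitrarily small. This proves (12). ∎

## 5. Resonant controls

We now prove Theorem 2(ii). Large gains average out every triad whose frequencies do not sum to zero. We use this to couple each band of long waves to a single band of shorter waves. Constants in Sections 5.1 and 5.2 depend only on $z\in[4/3,2]$ and $\sigma$.

### 5.1. Choice of the gains

Let $q_j=2^{-j}$, for those $j\ge0$ with $q_j\ge2\pi/L$. If $z<2$, put $R_j=q_j^{2-z}$ and $\gamma=2^{-(2-z)/4}$. Fix a smooth, nonzero $\phi\ge0$ with compact support in $(\gamma,1)$.

Since $q_j/R_j\to0$, there is $j_0$ with the following properties for $j\ge j_0$. The distance from $\operatorname{supp}\phi$ to $\{\gamma,1\}$ exceeds $4q_j/R_j$. Moreover, $\int_\Lambda\phi((r-p/2)/R_j)\,dr\asymp R_j$ for $|p|\le q_j$.

Define the *short-wave bands* $J_j=(\gamma R_j,R_j]$ for $j\ge j_0$. They are pairwise disjoint. Set $J_j=\emptyset$ if $j<j_0$ or $z=2$. The *long-wave bands* are
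$$I_j=(q_j/2,q_j]\setminus\bigcup_iJ_i .$$
Each $I_j$ contains an interval of length at least $cq_j$. The *blocks* $\pm(I_j\cup J_j)$ partition the controlled wavenumbers.

Choose positive numbers $c_j,d_j$ such that all the numbers $2\pi c_j/L$ and $d_j$ are linearly independent over $\mathbb Q$. Define an admissible gain by
$$\omega_0(k)=c_jk\quad(k\in I_j),\qquad\omega_0(k)=c_jk+d_j\quad(k\in J_j).$$
We will take $\omega=\Theta\omega_0$ with $\Theta$ large.

Call a triad *resonant* if $\omega_0$ sums to zero on it. By rational independence, the members of a resonant triad in any one block must sum to zero. So either all three lie in one block, or all three exceed $1$ in modulus. In the first case there are also equally many members in $J_j$ and in $-J_j$. No triad lies within $\pm I_j$. The resonant triads of a block are therefore exactly those with one member in each of $\pm I_j$, $J_j$ and $-J_j$.

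The *resonant system* is (2) with the control and all nonresonant triads deleted. It is a product of independent systems: one for each block, and one for the modes $|k|>1$.

### 5.2. Relaxation of a block

**Lemma 7.** *In the resonant system, every function $F$ of block $j$ with zero mean satisfies*
$$\|P_tF\|\le Ce^{-cq_j^zt}\|F\|.$$
*Moreover, $D_k(t)\le C|k|^zt$ for all $|k|\le1$.*

*Proof.* If $J_j$ is empty, the block is an Ornstein–Uhlenbeck process and $q_j^2\asymp q_j^z$, so both claims are immediate. Otherwise drop the index $j$ and put $v=q\sqrt R$. Then $v^2/R^2=q^z$. Also $v\le R^2$, because $z\ge4/3$.

For $|k|\in I$, we have $\|S^{-1/2}A_+\hat u_k\|^2\lesssim q^2/R=q^z$. For $|k|\in J$, the same quantity is $\lesssim q\le R^z$. Lemma 2(a) and (13) give the bound on $D_k$.

*Step 1: an auxiliary operator.* We work with functions of zero mean. Let $\Pi$ be conditional expectation given the long-wave variables. It commutes with $S$ and satisfies $\Pi A\Pi=0$. On the range of $1-\Pi$ we have $S\ge cR^2$.

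For a symmetric long-wave kernel $f$ of degree $n$, define
$$Tf(r,r',p_2,\dots,p_n)=in\chi\,pf(p,p_2,\dots,p_n)\,\phi\Big(\frac{r-r'}{2R}\Big),\qquad p=r+r'.$$
We claim that, uniformly in $n$,

$$\|Tf\|+\|Af\|\lesssim v\sqrt n\,\|f\|,\qquad\|ATf\|\lesssim v^2n\|f\|,\qquad-\operatorname{Re}\langle ATf,f\rangle\ge cv^2n\|f\|^2.\tag{22}$$

Long and short waves are independent under $\pi$. So a kernel $g$ with $l$ long-wave variables and at most four short-wave variables satisfies $\|g\|^2\le4!\,l!\,\|g\|_2^2$. This gives the first bound in (22).

The polynomial $ATf$ has four kinds of term. Each has either $n$ long-wave variables and a combinatorial factor $n$, or $n-2$ such variables and a factor $n(n-1)$. For the second bound it therefore suffices to show that, without this factor, each kernel has norm $\lesssim v^2\|f\|_2$.

* *Merging $r$ with $r'$* multiplies $f$ by $-2\chi^2p^2\int_\Lambda\phi((r-p/2)/R)\,dr$, which is negative and of size $v^2$. This is the only term with no short waves, so it also proves the third bound.

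* *Splitting another long wave* produces a second factor $q\sqrt R=v$.

* *Splitting $r$ or $r'$* emits a long wave $s$. At the resulting variables $(r_1,r_2,s)$, with $p=r_1+r_2+s$, the two terms add up to a constant times
$$pf(p,\dots)\Big\{(r_1+s)\,\phi\Big(\frac{r_1-r_2+s}{2R}\Big)+(r_2+s)\,\phi\Big(\frac{r_1-r_2-s}{2R}\Big)\Big\}.$$
Each summand in braces is $O(R)$. Their sum is only $O(q)$, because $r_1+r_2$ and $s$ are $O(q)$ and $\phi$ is Lipschitz. The kernel norm is thus $\lesssim q^{3/2}v\|f\|_2\le v^2\|f\|_2$.

* *Merging $r$ or $r'$ with a long wave $s$* gives, with $p=r_1+r_2-s$, a constant times
$$\int_\Lambda pf(p,s,\dots)\Big\{r_1\,\phi\Big(\frac{r_1-r_2-s}{2R}\Big)+r_2\,\phi\Big(\frac{r_1-r_2+s}{2R}\Big)\Big\}ds .$$
The braces are again $O(q)$. Cauchy–Schwarz in $s$ gives the same bound $q^{3/2}v\|f\|_2$.

By the choice of $j_0$, the edges of $J$ play no role in these formulas. This proves (22).

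*Step 2: a Lyapunov functional.* Put $G=v^{-1}T\mathcal N^{-1}\Pi$. Its range is orthogonal to that of $\Pi$. We have $S\le q^2n$ on long-wave kernels of degree $n$, and $S\lesssim R^2+q^2n$ on their images under $T$. Together with (22), this gives the operator bounds
$$\|G\mathcal N^{1/2}\|\lesssim1,\qquad\|AG\|+\|GA\|\lesssim v,\qquad\|S^{1/2}G\|\lesssim R,\qquad\|GS^{1/2}\|\lesssim q.$$
For $GA$ we used duality and $\|A\mathcal N^{-1/2}\Pi\|\lesssim v$.

Let $\psi=P_tF$, $\psi^0=\Pi\psi$, $\psi^1=\psi-\psi^0$ and $X=\|S^{1/2}\psi\|$. Then $\|\psi^1\|\lesssim X/R$. By (4),
$$\frac d{dt}\langle G\psi,\psi\rangle=\langle GA\psi^1-GS\psi,\psi^1\rangle-\langle AG\psi^0,\psi\rangle-\langle S^{1/2}G\psi^0,S^{1/2}\psi\rangle .$$
This holds first with $G$ restricted to degrees at most $n$. The operator bounds and (5) let us send $n\to\infty$ in its integrated form.

Using (22) and $v\le R^2$, we obtain
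$$\frac d{dt}\operatorname{Re}\langle G\psi,\psi\rangle\ge cv\|\psi^0\|^2-CR\|\psi^0\|X-CX^2\ge\frac c2v\|\psi^0\|^2-C'\frac{R^2}vX^2.$$
For a small constant $\delta>0$, the functional
$$\mathcal E=\|\psi\|^2-\delta vR^{-2}\operatorname{Re}\langle G\psi,\psi\rangle$$
is comparable to $\|\psi\|^2$. By (5), it satisfies, in integrated form on every time interval,
$$\dot{\mathcal E}\le-X^2-c\,v^2R^{-2}\|\psi^0\|^2\le-c'q^z\mathcal E .$$
This proves the decay. ∎

### 5.3. Proof of Theorem 2(ii)

Write $P_t^{\rm res}$ for the semigroup of the resonant system. Its action on functions of the modes $|k|\le1$ does not depend on $N$. On functions of zero mean, the norm of a product of Markov semigroups is the largest of the norms of its factors. By Lemma 7, we can choose $T=C_1L^z$, with $C_1\ge1$, so that this norm is at most $1/10$ at time $T$.

Let $V$ be the span of the nonconstant Wick monomials on which $S\le1$. It is finite dimensional, is preserved by $\Omega$, and contains $\hat u_k$ for $|k|\le1$. We claim that, for $\omega=\Theta\omega_0$ with $\Theta$ large enough, the semigroup of (1) satisfies

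$$\|P_tF-P_t^{\rm res}e^{it\Omega}F\|\le L^{-2}\|F\|\qquad(F\in V,\ t\le T).\tag{23}$$

Lemma 1 is uniform in the gain, so it suffices to show that the left side tends to zero as $\Theta\to\infty$ for each fixed truncation.

Pass to the variables $e^{-i\omega(k)t}\hat u_k$. The control disappears, the noise keeps its law, and each quadratic term acquires a factor $e^{i\Theta\Phi t}$, with $\Phi$ computed from $\omega_0$. Drive this system and the resonant system by the same noise, from the same stationary initial value. Along the resonant path, the time integrals of the terms with $\Phi\ne0$ tend to zero uniformly on $[0,T]$, by the Riemann–Lebesgue lemma. Gronwall's inequality, applied until the paths are a unit distance apart, gives almost sure uniform convergence. Both processes have law $\pi$ at each time, so polynomials of them converge in $L^2$, uniformly on $[0,T]$. This proves (23).

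*Relaxation time.* Let $F$ have zero mean and norm one. By (5), there is $s\le T$ at which $P_sF$ lies within $(2T)^{-1/2}$ of $V$. Therefore, for large $L$,
$$\|P_{2T}F\|\le\|P_TP_sF\|\le\tfrac1{10}+L^{-2}+(2T)^{-1/2}\le e^{-1}.$$
So $t_{\rm rel}\le2T$. Lemma 7 and (23) also give

$$D_k(t)\le C|k|^zt\qquad(|k|\le1,\ 1\le t\le T).\tag{24}$$

Taking $k=2\pi/L$ shows that $t_{\rm rel}\ge cL^z$.

*Roughness.* The upper bound follows from (24) and (9) when $t\le T$, and from $w^2\le\sigma^2L/24$ afterwards.

For the lower bound, choose $j$ with $C_2/\ell\le q_j<2C_2/\ell$, where $C_2$ is a large constant. This is possible when $\ell\ge\ell_0$. Lemma 7 and (23) give $D_k(t)\ge D_k(\ell^z)\ge1/2$ for $k\in I_j$. Since $q_jL\ge C_2$, the band $I_j$ contains at least $cq_jL$ lattice points. By (8), $w(t)^2\ge c/q_j\ge c'\ell$. ∎

## 6. Conclusions

The scaling exponents of the KPZ equation can be prescribed by linear feedback without changing its steady state or cancelling its nonlinearity. For the roughness (8), arbitrarily weak power-law gains give every growth exponent in $[1/4,1/3)$. General admissible gains give exactly the interval $[1/4,3/8]$, and the best relaxation time they can achieve is of order $L^{4/3}$.

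Several questions remain open. We have not treated flat initial data or identified scaling limits, and Theorem 1 leaves room for corrections smaller than any power. The gains in Theorem 2(ii) depend on $L$, and we have not bounded their size. Finally, the limit $L^{4/3}$ applies only to translation-invariant feedback, and controls that mix Fourier modes may be faster.
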